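# A Pfaffian Approach to Worst Case Compromises in Linear Matroid Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ agents with nonnegative additive utilities must agree on one feasible set. Agent $i$ values her favourite feasible set at 1, and no single element above $\alpha_i$. When the feasible sets form a matroid, [Gourvès *et al.*, 2013] guarantee her at least $1/n-\alpha_i$, and they suggest studying richer structures. We prove that every agent can be guaranteed $1/n-7\alpha_i$ when the feasible sets are the matchings of a matroid representable over a field. The constant depends neither on $n$, nor on the size of the instance, nor on the field. More generally, if each element of such an instance belongs to one agent, any lottery over matchings can be replaced by a single matching in which every agent falls short of her expected utility by at most seven times her largest value. Both results are optimal up to the constant, and both fail when pairs of vectors are replaced by triples. The proof is a Sperner-type argument on chains built from Pfaffians. It establishes existence, and does not give a polynomial time algorithm.

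## 1 Introduction

[Demko and Hill, 1988], building on [Hill, 1987], measured how far indivisible goods can push an agent below her proportional share $1/n$. Their answer depends on the largest value of a good. [Markakis and Psomas, 2011] made the guarantee individual, so that agent $i$ is affected only by her own largest value $\alpha_i$. [Gourvès *et al.*, 2013] improved the guarantee and extended it to the choice of a base of a matroid. All these bounds share a notable feature: indivisibility costs an agent no more than one element, however many agents there are.

How much does this feature owe to matroids? Gourvès *et al.* close their article by proposing more general structures, such as the intersection of two matroids. Their algorithm serves the agents one after another, and it works because an element given to one agent displaces at most one element of another agent's optimum. In a matching, one edge can displace two. The same reasoning then promises only about $1/(2n-1)$, even when all values are tiny.

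We study *linear matroid matching*, also called linear matroid parity. Each element is a pair of vectors, and a set of elements is feasible when all its vectors are linearly independent. This framework of [Lovász, 1980] contains matchings in arbitrary graphs, intersections of two matroids represented over a common field, and acyclic sets of triples in a hypergraph.

We show that the cost of indivisibility is still a constant number of elements. There is always a feasible set that gives every agent $i$ a utility of at least

$$\frac1n-7\alpha_i$$

(Theorem 2). This follows from a statement about lotteries. If each element has one owner, then any vector of expected utilities is achieved by a deterministic solution, up to $7\alpha_i$ for each agent $i$ (Theorem 1). A loss linear in $\alpha_i$ cannot be avoided. With triples of vectors, even two agents cannot approach $1/2$ as their values tend to zero.

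Section 2 reviews earlier work. Section 3 presents matroid matchings and the algebra that we need, and Section 4 states the model. The proofs are in Section 5. Section 6 gives the lower bounds and some open questions.

## 2 Related work

For indivisible public goods, [Fain *et al.*, 2018] approximate the core under matroid and graph matching constraints. On matchings, their result guarantees $(1/n-(8+6/\delta)\alpha_i)/(1+\delta)$ for any $\delta\in(0,1]$. When all $\alpha_i$ equal a small $\alpha$, the best $\delta$ gives a loss of order $\sqrt{\alpha/n}$.

Rounding a lottery is studied in combinatorics as *fair representation*. [Aharoni *et al.*, 2017a] and [Alishahi and Meunier, 2017] use topology to find a stable set of a coloured path that contains half of every colour, up to one vertex. [Aharoni *et al.*, 2017b] conjecture a similar statement for two matroids and prove a version with two colours. For a fixed number of objectives, [Chekuri *et al.*, 2011] and [Grandoni *et al.*, 2014] give approximation schemes on matchings, with errors that grow with the number of objectives.

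The closest result that we know is due to [Balasubramanian *et al.*, 2026]. For any number of colours, they round a fractional bipartite $b$-matching, or a fractional common independent set of two matroids, and lose $O(\log |E|)$ elements per colour on a ground set $E$. They ask about a constant loss and about non-bipartite graphs. Theorem 1 provides both as far as existence is concerned. Their result has two advantages over ours: it runs in polynomial time, and its two matroids may be non-representable.

Their method reduces the instance to paths and cycles, and we know of no such reduction for matroid matching. With a single objective, matroid matching is solvable in the linear case [Lovász, 1980; Iwata and Kobayashi, 2022] and has approximation schemes in general [Lee *et al.*, 2013; arXiv:2612.07662, 2026].

Several ingredients of our proof are classical. The Pfaffian encoding of matroid matchings is from [Lovász, 1979], and weights are encoded as degrees in [Camerini *et al.*, 1992; Iwata and Kobayashi, 2022]. We also use acyclic carriers [Munkres, 1984], the Koszul complex and Wick's formula. The last step is in the tradition of Sperner arguments for fair division [Su, 1999] and for transversals [Aharoni and Haxell, 2000; Meshulam, 2001]. The new part is the chain map of Lemma 2.

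## 3 Matroid matchings

Let $F$ be a field. A *line* $e$ is a pair of vectors $a_e,b_e\in F^r$. Distinct lines may carry the same vectors. Given a finite set $E$ of lines, a subset $I$ is a *matching* if its $2|I|$ vectors are linearly independent. After adding zero coordinates, we assume that $r$ is even and positive.

The following families can be written as matchings (see [Schrijver, 2003]).

- *Independent sets of a represented matroid*, and in particular allocations of indivisible goods. Let $a_e$ represent $e$, and let $b_e$ be a new unit vector.
- *Common independent sets of two matroids represented over $F$.* Put the two representations on disjoint coordinates.
- *Matchings of a graph.* Give each edge the unit vectors of its ends.
- *Acyclic sets of triples.* Give $\{x,y,z\}$ the vectors $\mathbf 1_x-\mathbf 1_y$ and $\mathbf 1_x-\mathbf 1_z$.

Suppose that every line has a *price* $c(e)\in\{0,1,2,\dots\}$. Write $c(S)=\sum_{e\in S}c(e)$, and let $\mathrm{opt}(H)$ be the largest price of a matching contained in $H\subseteq E$.

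Let $\mathbb K$ be the field of rational functions over $F$ in indeterminates $\tau$, $\rho_e$ ($e\in E$) and $\kappa_{jl}$ ($1\le j<l\le r$). The *degree* of $x\in\mathbb K$ is the degree in $\tau$ of its numerator minus that of its denominator, with $\deg 0=-\infty$. Degrees add under products, and $\deg(x+y)\le\max(\deg x,\deg y)$. The set $O=\{x:\deg x\le0\}$ is a discrete valuation ring, so every submodule of $O^r$ has a finite basis. Put

$$\sigma_e=\rho_e\tau^{c(e)},\qquad \sigma_S=\prod_{e\in S}\sigma_e .$$

Note that $1/\sigma_e\in O$.

Let $\Lambda$ be the exterior algebra of $\mathbb K^r$, generated by the unit vectors $v_1,\dots,v_r$. It has the basis $v_J$, $J\subseteq\{1,\dots,r\}$. We write $\mathrm{top}(y)$ for the coefficient of $v_1\cdots v_r$ in $y$. With $\omega_e=a_eb_e$, the product $\omega_I=\prod_{e\in I}\omega_e$ is nonzero exactly when $I$ is a matching.

An *odd derivation* is a linear map $\iota$ with $\iota(yy')=(\iota y)y'\pm y(\iota y')$, where the sign is $+$ for even $y$ and $-$ for odd $y$. For $\xi\in\mathbb K^r$, the *contraction* $\iota_\xi$ is the odd derivation that sends a vector $v$ to the scalar $\langle\xi,v\rangle$. Contractions anticommute, and $\iota_\xi^2=0$.

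We identify $K=\sum_{j<l}K_{jl}v_jv_l$ with an alternating matrix, and define $\exp K=\sum_J\mathrm{Pf}(K[J])\,v_J$ from its principal Pfaffians. For vectors $a$ and $b$,

$$\exp(K+K')=\exp K\,\exp K',\qquad \exp(ab)=1+ab,\qquad \iota_\xi\exp K=(\iota_\xi K)\exp K. \tag{1}$$

These are polynomial identities with integer coefficients. They hold over $\mathbb Q$, where $\exp$ is the usual series, and hence over every field.

For $H\subseteq E$, let

$$K_H=\sum_{j<l}\kappa_{jl}v_jv_l+\sum_{e\in H}\sigma_e\omega_e,\qquad P_H=\mathrm{Pf}(K_H)=\mathrm{top}(\exp K_H).$$

**Lemma 1** *We have $\deg P_H=\mathrm{opt}(H)$. The map $\xi\mapsto\iota_\xi K_H$ is a bijection of $\mathbb K^r$, and its inverse sends $O^r$ into $O^r$.*

**Proof.** By (1), $\exp K_H=\sum_{I\subseteq H}\sigma_I\,\omega_I\exp K_\emptyset$. Only matchings contribute, so every principal Pfaffian of $K_H$ has degree at most $\mathrm{opt}(H)$.

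The principal Pfaffians of even order of $K_\emptyset$ have pairwise disjoint sets of monomials, so they are linearly independent over $F$. Hence $\mathrm{top}(\omega_I\exp K_\emptyset)\neq0$ for every matching $I$. Different sets $I$ carry different monomials in the $\rho_e$, so nothing cancels, and $\deg P_H=\mathrm{opt}(H)$.

In particular $K_H$ is invertible. Up to sign, each nonzero entry of its inverse is a principal Pfaffian divided by $P_H$, and therefore lies in $O$. □

## 4 The model

An instance consists of a set $E$ of lines over a field, agents $N=\{1,\dots,n\}$, and additive utilities $u_i:E\to\mathbb R^+$. The agents choose one matching $I$, which agent $i$ values at $u_i(I)$. As in [Gourvès *et al.*, 2013], utilities are scaled so that a best matching $I_i^*$ of agent $i$ has $u_i(I_i^*)=1$. Her largest utility for a line that is a matching by itself is $\alpha_i$. We also allow unequal *entitlements* $q_i\ge0$ with $\sum_i q_i=1$.

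For example, a group may select courses, each of which needs two sessions. Every session has its own list of possible time slots, and a slot hosts one session. The sets of sessions that can be scheduled form a transversal matroid, which is representable over the reals. The feasible sets of courses are its matchings.

We first treat a second setting, in which lines have *owners*. Here $E$ is partitioned into $E_1,\dots,E_n$, and there are weights $w:E\to\mathbb R^+$. Agent $i$ receives $w(I\cap E_i)$, and $\alpha_i=\max_{e\in E_i}w(e)$. No normalization is assumed. A *lottery* is a random matching $X$, and it gives agent $i$ the expected utility $\mu_i=\mathbb E\,[w(X\cap E_i)]$.

A line that several agents want can be replaced by one copy for each of them. No matching contains two copies of the same line.

## 5 Technical results

We work with chains of the cube $[0,1]^E$.

**Definition 1** *A cell is a pair $(S,D)$ of disjoint subsets of $E$, and its dimension is $|D|$. We write it as the monomial $z^S\theta^D=\prod_{e\in S}z_e\prod_{e\in D}\theta_e$, where the $z_e$ are commuting variables and the $\theta_e$ are exterior variables, multiplied in a fixed order. Let $C$ be the $\mathbb K$-span of the cells. The boundary $\partial$ is the odd derivation with $\partial\theta_e=z_e-1$ and $\partial z_e=0$.*

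Thus $\partial^2=0$, and the boundary of $(S,D)$ is a signed sum of its *facets* $(S,D-e)$ and $(S+e,D-e)$, for $e\in D$. The cell $(\emptyset,\emptyset)$ is the monomial 1.

**Lemma 2** *For any nonnegative integer prices $c$, there is a linear map $\varphi:C\to C$ that preserves dimension, satisfies $\varphi(1)=1$ and $\varphi\partial=\partial\varphi$, and has the following property. If a cell $(S,D)$ has coefficient $\gamma\ne0$ in the image of a cell $(H,\Gamma)$, then*

*(i) $S\cup D\subseteq H\cup\Gamma$;*

*(ii) $S\setminus\Gamma$ is a matching;*

*(iii) $\deg\gamma\le c(S)+c(D)+4c(\Gamma)-\mathrm{opt}(H)$.*

One should think of $\tau$ as very large, so that coefficients of negative degree are negligible. The map then sends a set $H$ to a combination of its best matchings. It sends a cell of higher dimension to an interpolation through nearly best matchings.

**Example 1** *Take $r=2$ and two lines $e,f$, both equal to $(v_1,v_2)$. They model one good wanted by two agents. The construction below gives*

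$$\varphi(z_ez_f)=\frac{\kappa_{12}+\sigma_ez_e+\sigma_fz_f}{\kappa_{12}+\sigma_e+\sigma_f}.$$

*If $c(e)>c(f)$, this equals $z_e$ up to terms of negative degree.*

We construct $\varphi$ in a larger complex $\mathcal B$ and then project to $C$.

Let $\mathcal A$ be the $\mathbb K$-algebra with commuting generators $z_e$ and exterior generators $\theta_e$ and $v_j$. Extend $\partial$ and $\iota_\xi$ to odd derivations of $\mathcal A$ by setting them to zero on the other generators. Extend $\mathrm{top}$ by writing the $v_j$ at the right of each monomial. Then $\mathrm{top}$ commutes with $\partial$ and vanishes on the image of every contraction.

Let $s=(s_1,\dots,s_r)$ be further commuting variables. On $\mathcal A[s]$, put $\iota_s=\sum_js_j\iota_{v_j}$ and $d=\partial+\iota_s$, so that $d^2=0$. Define the even elements

$$Y_e=1+\sigma_ez_e\omega_e-\sigma_e\theta_e\,\iota_s\omega_e,\qquad Z_H=\exp K_\emptyset\prod_{e\in H}Y_e .$$

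We have $dY_e=\sigma_ez_e\iota_s\omega_e-\sigma_e(z_e-1)\iota_s\omega_e=\sigma_e\iota_s\omega_e$. The vector $\iota_s\omega_e$ is a combination of $a_e$ and $b_e$, so its products with $\omega_e$ and with itself vanish. Therefore $dY_e=(\sigma_e\iota_s\omega_e)Y_e$, and with (1),

$$dZ_H=(\iota_sK_H)\,Z_H. \tag{2}$$

Let $\mathcal D^k$ be the space of linear forms on $\mathbb K[s]$ that vanish on all monomials of total degree other than $k$, and let $\mathcal D=\bigoplus_k\mathcal D^k$. The variable $s_j$ acts on $\mathcal D$ by $(s_j\delta)(p)=\delta(s_jp)$. Hence both $\mathcal A[s]$ and $d$ act on

$$\mathcal B=\mathcal A\otimes_{\mathbb K}\mathcal D,$$

and the product rule for $d$ remains valid.

If a monomial $y$ has $l$ factors $\theta_e$ and $\delta\in\mathcal D^k$, we give $y\otimes\delta$ the dimension $l+k$. Then $d$ lowers the dimension by one, and multiplication by $Z_H$ preserves it. This multiplication is injective, because $Z_H-1$ is nilpotent.

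Finally, let $\pi(y\otimes\delta)=\delta(\mathrm{top}(y))$ for $y\in\mathcal A[s]$, where $\delta$ is applied to the coefficient of each monomial in $z$ and $\theta$. The map $\pi$ preserves dimension, and $\pi d=\partial\pi$. For $x\in\mathcal B$ of dimension 0, let $\varepsilon(x)$ be the value of $\pi(x)$ when all $z_e=1$. Then $\varepsilon$ vanishes on boundaries.

We now attach a part of $\mathcal B$ to every cell.

**Definition 2** *Let $Q=(H,\Gamma)$ be a cell.*

- *$U_Q$ is the $O$-span of the vectors $\sigma_ea_e$ and $\sigma_eb_e$, for $e\in\Gamma$.*
- *$L_Q=\{\xi\in O^r:\iota_\xi K_H\in U_Q\}$, and $\xi_1,\dots,\xi_m$ is an $O$-basis of it.*
- *$M_\xi$ is the operator $u\mapsto\iota_\xi u+(\iota_\xi K_H)u$ on $\Lambda$. The module $N_Q$ is the smallest $O$-module that contains 1 and is closed under $M_\xi$ for all $\xi\in L_Q$.*
- *For $\nu\in\{0,1,2,\dots\}^m$, the form $\delta_\nu\in\mathcal D$ sends $p$ to the coefficient of $t^\nu$ in $p(t_1\xi_1+\dots+t_m\xi_m)$. The module $\mathcal D_Q$ is the $O$-span of these forms.*
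- *$R_Q\subseteq\mathcal B$ is the $O$-span of the elements*

$$\frac{\sigma_\Gamma^2}{P_H}\,Z_H\,\beta\,u\otimes\delta, \tag{3}$$

*where $\beta$ is a cell that uses only lines of $\Gamma$, $u\in N_Q$ and $\delta\in\mathcal D_Q$.*

We record some direct consequences. By (1), $M_\xi=\exp(-K_H)\,\iota_\xi\,\exp(K_H)$, so the operators $M_\xi$ anticommute and have square zero. Hence $N_Q$ is spanned by the elements

$$u_J=M_{\xi_{j_1}}\cdots M_{\xi_{j_k}}1,\qquad J=\{j_1<\dots<j_k\}\subseteq\{1,\dots,m\}.$$

The part of $u_J$ of highest exterior degree is $\prod_{j\in J}\iota_{\xi_j}K_H$. The vectors $\iota_{\xi_j}K_H$ are linearly independent by Lemma 1, so the $u_J$ are linearly independent. The $\delta_\nu$ are also linearly independent, because the $\xi_j$ are.

Writing $\mathbf 1_l$ for the $l$-th unit vector, we have

$$s_j\delta_\nu=\sum_{l:\,\nu_l>0}\langle\xi_l,v_j\rangle\,\delta_{\nu-\mathbf 1_l}. \tag{4}$$

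Since $L_Q\subseteq O^r$, the module $\mathcal D_Q$ is closed under every $s_j$, and its forms send $O[s]$ into $O$. If $L_{Q'}\subseteq L_Q$, then expressing one basis in terms of the other gives $\mathcal D_{Q'}\subseteq\mathcal D_Q$.

**Property 1** *Let $Q=(H,\Gamma)$ be a cell.*

1. *$N_Q$ is closed under left multiplication by $a_e$ and $b_e$, for $e\in\Gamma$.*
2. *Every coefficient of every $u\in N_Q$ has degree at most $2c(\Gamma)$.*
3. *If $x\in R_Q$ has positive dimension and $dx=0$, or has dimension 0 and $\varepsilon(x)=0$, then $x=dx'$ for some $x'\in R_Q$ of the next dimension.*
4. *If $Q'$ is a facet of $Q$, then $R_{Q'}\subseteq R_Q$.*

**Proof.** *1.* Let $v$ be $a_e$ or $b_e$. By Lemma 1, there is $\eta\in O^r$ with $\iota_\eta K_H=v$. Since $v\in U_Q$, we have $\eta\in L_Q$. Multiplication by $v$ equals $M_\eta-\iota_\eta$, so it suffices to show that $\iota_\eta$ preserves $N_Q$. This follows from $\iota_\eta1=0$ and from the identity

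$$\iota_\eta M_\xi+M_\xi\iota_\eta=\iota_\eta\iota_\xi K_H=-\langle\xi,v\rangle\in O\qquad(\xi\in L_Q).$$

*2.* Let $|J|=k$. Up to sign, a coefficient of $u_J$ is the constant term of $A_1\cdots A_p1$, where $A_iu=\iota_{\zeta_i}u+y_iu$ and

- for $i\le p-k$, $\zeta_i$ is a unit vector and $y_i=0$;
- for $i>p-k$, $\zeta_i\in L_Q$ and $y_i=\iota_{\zeta_i}K_H\in U_Q$.

This constant term is the Pfaffian of the alternating matrix $W$ with $W_{ij}=\langle\zeta_i,y_j\rangle$ for $i<j$ (Wick's formula). Indeed, multiplication by $y_1$ produces no constant term. Moving $\iota_{\zeta_1}$ to the right, by means of $\iota_{\zeta_1}A_j+A_j\iota_{\zeta_1}=\langle\zeta_1,y_j\rangle$, gives the expansion of the Pfaffian along its first row.

Let $G$ be the matrix with entries $\langle\zeta_i,y_j\rangle$ for all $i,j$, and let $G'$ be $G$ with its last $k$ rows set to zero. The first $p-k$ columns of $G$ vanish. Its lower right $k\times k$ block has the entries $\iota_{\zeta_i}\iota_{\zeta_j}K_H$, so that block is alternating. Therefore $W=G-G'^{\top}$.

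All $\zeta_i$ lie in $O^r$ and all $y_j$ lie in $U_Q$. So $G$ is a sum, with two terms for each $e\in\Gamma$, of matrices $\sigma_e\,xy^\top$ with $x,y\in O^p$. The same holds for $G'$. Thus $W=W_1\Sigma W_2$, where $W_1$ and $W_2$ have entries in $O$, and $\Sigma$ is diagonal and lists each $\sigma_e$, $e\in\Gamma$, four times. The Cauchy–Binet formula gives $\deg\det W\le4c(\Gamma)$. Since $\det W=\mathrm{Pf}(W)^2$, the claim follows.

*3.* The elements (3) with $u=u_J$ and $\delta=\delta_\nu$ form a basis of $R_Q$. By (2) and (4),

$$d(Z_H\beta u\otimes\delta_\nu)=Z_H\Big((\partial\beta)u\otimes\delta_\nu+(-1)^{\dim\beta}\sum_{l:\,\nu_l>0}\beta\,M_{\xi_l}u\otimes\delta_{\nu-\mathbf 1_l}\Big).$$

So $R_Q$ is isomorphic to the tensor product of two complexes over $O$. The first is the chain complex of the cube $[0,1]^\Gamma$. The second has the differential

$$u_J\otimes\delta_\nu\ \longmapsto\sum_{l\notin J,\ \nu_l>0}(-1)^{|\{j\in J:\,j<l\}|}\,u_{J+l}\otimes\delta_{\nu-\mathbf 1_l}.$$

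This differential preserves $\bar\nu=\nu+\sum_{j\in J}\mathbf 1_j$. For a fixed $\bar\nu\ne0$, the set $J$ ranges over all subsets of the support of $\bar\nu$. The corresponding summand is the augmented cochain complex of a simplex, which is contractible. The summand with $\bar\nu=0$ is a single copy of $O$.

Hence $R_Q$ has the homology of a point, generated by $\sigma_\Gamma^2P_H^{-1}Z_H\otimes\delta_0$. Setting $s=0$ and $z=1$ turns $Z_H$ into $\exp K_H$, so $\varepsilon$ takes the value $\sigma_\Gamma^2\neq0$ on this generator. The claim follows.

*4.* If $Q'=(H,\Gamma-e)$, then $L_{Q'}\subseteq L_Q$ and $N_{Q'}\subseteq N_Q$, and the claim holds because $1/\sigma_e\in O$.

Now let $Q'=(H+e,\Gamma-e)$. We drop the index $e$ from $\sigma,\omega,z,\theta$. For $\xi\in L_{Q'}$,

$$\iota_\xi K_H=\iota_\xi K_{H+e}-\sigma\iota_\xi\omega\in U_Q .$$

So $L_{Q'}\subseteq L_Q$, and $\mathcal D_{Q'}\subseteq\mathcal D_Q$.

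By (1), the operators attached to $Q'$ are $(1-\sigma\omega)M_\xi(1+\sigma\omega)$. By part 1, $1+\sigma\omega\in\sigma N_Q$. So every $u'\in N_{Q'}$ can be written as $u'=\sigma(1-\sigma\omega)u$ with $u\in N_Q$. Then

$$Y_e\,u'=\sigma^2\big(\sigma^{-1}+(z-1)\omega-\theta\,\iota_s\omega\big)u .$$

By part 1, $\omega u\in N_Q$, and $(\iota_s\omega)u$ is a sum of terms $s_ju''$ with $u''\in N_Q$. Each $s_j$ preserves $\mathcal D_Q$. If $\beta$ uses only lines of $\Gamma-e$, then $\beta z$ and $\pm\beta\theta$ are cells that use only lines of $\Gamma$. Finally, $Z_{H+e}=Z_HY_e$, and $P_H/P_{H+e}\in O$ by Lemma 1. So every generator (3) of $R_{Q'}$ lies in $R_Q$. □

**Proof of Lemma 2.** We choose $\psi(Q)\in R_Q$, of the same dimension as $Q$, by induction on this dimension, and extend $\psi$ linearly.

For $Q=(H,\emptyset)$, let $\psi(Q)=P_H^{-1}Z_H\otimes\delta_0$. Then $\varepsilon(\psi(Q))=1$.

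Let $Q$ have dimension $k\ge1$. By part 4 of Property 1, $\psi(\partial Q)\in R_Q$. If $k=1$, then $\varepsilon(\psi(\partial Q))=0$. If $k>1$, then $d\psi(\partial Q)=\psi(\partial^2Q)=0$. In both cases, part 3 gives $\psi(Q)\in R_Q$ with $d\psi(Q)=\psi(\partial Q)$.

Let $\varphi=\pi\psi$. Then $\varphi(1)=1$ and $\varphi\partial=\partial\varphi$. It remains to check (i)–(iii) for the projection of a generator (3).

The product $Z_H$ expands into one term for each pair of disjoint sets $I,D'\subseteq H$, namely

$$\pm\,\sigma_I\sigma_{D'}\,z^I\theta^{D'}\,\omega_I\,\exp K_\emptyset\prod_{e\in D'}\iota_s\omega_e .$$

This term vanishes unless $I$ is a matching. It contributes only to the cell $(S,D)=\pm z^I\theta^{D'}\beta$, for which $S\setminus\Gamma=I$. This proves (i) and (ii).

Apart from the factor $\sigma_I\sigma_{D'}$, the coefficients of the term lie in $O[s]$, which $\delta$ sends into $O$. The coefficients of $u$ add at most $2c(\Gamma)$ to the degree, by part 2. The factor $\sigma_\Gamma^2/P_H$ adds $2c(\Gamma)-\mathrm{opt}(H)$, by Lemma 1. This proves (iii). □

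We now round lotteries. Each agent will raise the prices of her lines, one line at a time. In the cells that matter, the sets $\Gamma$ and $D$ of Lemma 2 then contain at most one line per agent. This is why the loss does not grow with $n$.

**Theorem 1** *Let $E=E_1\cup\dots\cup E_n$ be a partition of a set of lines over any field, with nonnegative weights $w$. For every lottery over matchings, with expected utilities $\mu_1,\dots,\mu_n$, there is a matching $I$ such that $w(I\cap E_i)\ge\mu_i-7\alpha_i$ for all $i\in N$.*

**Proof.** An agent with $\mu_i\le7\alpha_i$ is satisfied by any matching. We remove these agents and delete their lines, both from $E$ and from the lottery. Fix $\eta>0$ small enough that

$$m_i=\mu_i-5\alpha_i-\eta\ge0\qquad\text{for all }i.$$

There are finitely many matchings, so it suffices to find one with $w(I\cap E_i)>m_i-2\alpha_i$ for all $i$.

*Prices.* Let $b=\sum_{e\in E}(w(e)+1)$, and take an integer $T>b/\eta$. For each agent $i$, build a list $\hat E_i$ in rounds $t=0,\dots,T-1$. Round $t$ appends a copy of every $e\in E_i$, with weight $w(e)$ and price $\lfloor t\,w(e)\rfloor$. Apply Lemma 2 to the set of all copies.

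Call a cell $(H,\Gamma)$ *ordered* if, for each $i$, the set $H\cap\hat E_i$ is an initial segment of the list, and $\Gamma\cap\hat E_i$ is either empty or consists of the next copy. Let $t_i$ be the number of rounds of agent $i$ that lie entirely in $H$. A copy $e\in\hat E_i$ in $H\cup\Gamma$ then has price at most $t_iw(e)$.

Given a matching of $E$, replace each line of agent $i$ by its copy from round $t_i-1$, or drop it if $t_i=0$. This gives a matching in $H$, to whose price the line $e$ contributes at least $t_iw(e)-w(e)-1$. Averaging over the lottery, we get

$$\mathrm{opt}(H)\ge\sum_it_i\mu_i-b. \tag{5}$$

Call a cell $(S,D)$ *poor* if $w(S\cap\hat E_i)\le m_i$ and $|D\cap\hat E_i|\le1$ for all $i$. Suppose that $(H,\Gamma)$ is ordered and that $H$ contains a whole list, so that some $t_i$ equals $T$. By (i), (iii) and (5), the coefficient $\gamma$ of any poor cell in $\varphi(H,\Gamma)$ satisfies

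$$\deg\gamma\ \le\ \sum_it_i(m_i+\alpha_i+4\alpha_i-\mu_i)+b\ \le\ b-\eta T\ <\ 0. \tag{6}$$

*Counting threshold crossings.* Let $g_i$ be the linear form on the chains of $\hat E_i$ that equals 1 on the cells $(S,\emptyset)$ with $w(S)\le m_i$, and 0 on all other cells. For a cell $y$, the value $g_i(\partial y)$ is $-1$ if

$$y=(S,\{e\})\quad\text{and}\quad w(S)\le m_i<w(S)+w(e), \tag{7}$$

and it is 0 otherwise.

Order the copies agent by agent, so that every cell is a product $y=y_1\cdots y_n$ of cells of $\hat E_1,\dots,\hat E_n$. For $j=0,\dots,n$, define a linear form by

$$f_j(y)=\prod_{i\le j}g_i(\partial y_i)\ \prod_{i>j}g_i(y_i).$$

On cells, $f_j$ takes the values $0$ and $\pm1$, and it vanishes on every cell that is not poor.

Let $j\ge1$. If $y$ uses only copies of the agents $1,\dots,j$, then

$$f_{j-1}(\partial y)=(-1)^{j-1}f_j(y). \tag{8}$$

To see this, expand $\partial y$ by the product rule. The terms containing $\partial y_i$ with $i<j$ contribute nothing, since $\partial^2=0$. Those with $i>j$ vanish, since $y_i=1$. The remaining term contributes $\pm f_j(y)$. If this is nonzero, then $y_1,\dots,y_{j-1}$ all have dimension 1, which gives the sign.

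*The induction.* Let $h_i=\sum_{e\in\hat E_i}z^{S_e}\theta_e$, where $S_e$ is the set of copies that precede $e$ in the list $\hat E_i$. Its boundary telescopes to $\partial h_i=z^{\hat E_i}-1$. Put

$$B_j=h_1\cdots h_j,\qquad \lambda_j=f_j(\varphi(B_j)).$$

We show that $\deg\lambda_j=0$ for all $j$. First, $\lambda_0=f_0(1)=1$, because every $m_i$ is nonnegative.

Let $j\ge1$. By (i) and (8), $\lambda_j=\pm f_{j-1}(\varphi(\partial B_j))$, where

$$\partial B_j=\sum_{i\le j}\pm\,h_1\cdots h_{i-1}\,\big(z^{\hat E_i}-1\big)\,h_{i+1}\cdots h_j .$$

Splitting each bracket gives three kinds of terms.

**Case 1:** the term contains $z^{\hat E_i}$. It is a sum of ordered cells that contain a whole list. By (6), its contribution has negative degree.

**Case 2:** the term contains $-1$, and $i<j$. By (i), its image uses no copy of agent $i$. So $f_{j-1}$ vanishes on this image.

**Case 3:** the term contains $-1$, and $i=j$. It equals $\pm B_{j-1}$ and contributes $\pm\lambda_{j-1}$.

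Thus $\lambda_j$ differs from $\pm\lambda_{j-1}$ by an element of negative degree, and $\deg\lambda_j=0$.

*Conclusion.* Since $\lambda_n\ne0$, some cell $(S,D)$ with $f_n(S,D)\ne0$ occurs in the image of an ordered cell $(H,\Gamma)$. By (7), $w(S\cap\hat E_i)>m_i-\alpha_i$ for all $i$. By (ii), $I=S\setminus\Gamma$ is a matching. The set $\Gamma$ has at most one copy of each agent, so $w(I\cap\hat E_i)>m_i-2\alpha_i$. Replacing the copies by the original lines completes the proof. □

We return to the model in which all agents value the common solution.

**Theorem 2** *Consider a set of lines over any field, and $n$ agents with nonnegative additive utilities, normalized as in Section 4, and with entitlements $q_i$. There is a matching $I$, with a partition $I=I_1\cup\dots\cup I_n$, such that*

$$u_i(I)\ \ge\ u_i(I_i)\ \ge\ q_i-7\alpha_i\qquad\text{for all }i\in N.$$

*In particular, every agent $i$ can be guaranteed $1/n-7\alpha_i$.*

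**Proof.** Let $E_i$ be a separate copy of $I_i^*$, weighted by $u_i$. The lottery that chooses $E_i$ with probability $q_i$ has $\mu_i=q_i$. Take the matching given by Theorem 1, and let $I_i$ be the set of originals of its lines in $E_i$. These sets are disjoint, and their union is a matching. □

**Corollary 1** *Let the edges of a simple graph of maximum degree $\Delta$ be partitioned into $E_1,\dots,E_n$. Some matching contains at least $|E_i|/(\Delta+1)-7$ edges of every $E_i$.*

**Proof.** By Vizing's theorem (see [Schrijver, 2003]), the edges can be partitioned into $\Delta+1$ matchings. Apply Theorem 1, with unit weights, to the uniform lottery over them. □

## 6 Discussion

The loss in Theorem 2 has the right order for every $n\ge2$. Take $pn-1$ goods, each worth $\alpha=1/(pn-1)$ to every agent. Someone receives at most $(p-1)\alpha=1/n-(1-1/n)\alpha$.

In Theorem 1, the constant 7 cannot be replaced by any number below 2. The following example is close to the double stars of [Gao *et al.*, 2021]. Take $k\ge2$ disjoint paths with three edges each, and unit weights. Agent $j\le k$ owns the two outer edges of path $j$, and one more agent owns all the middle edges. The lottery chooses all middle edges with probability $2/k$, and all outer edges otherwise. With a constant below 2, the last agent must receive an edge. The owner of that path then receives nothing, although she expects $2-4/k$, which tends to 2.

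Neither theorem extends from pairs to triples of vectors. [Marcus *et al.*, 2015] give arbitrarily large 3-regular bipartite graphs whose nontrivial eigenvalues are at most $2\sqrt2$ in absolute value. Give each vertex the unit vectors of its three edges, so that the feasible sets are the stable sets. Let each of two agents value one side uniformly. If a stable set contains a fraction $\beta$ of each side, the expander mixing lemma gives $3\beta\le2\sqrt2(1-\beta)$. So one agent receives less than $0.486$, while $\alpha_1$ and $\alpha_2$ tend to zero.

We leave three questions open. The first is the best constant in Theorem 1, which lies between 2 and 7. The second is whether representability is necessary. Our proof uses it to solve $\iota_\eta K_H=v$, and we have no substitute for this step in an abstract matroid. The third is algorithmic. The bounds of [Markakis and Psomas, 2011] and [Gourvès *et al.*, 2013] come with polynomial time algorithms, whereas the chain $B_n$ has exponentially many cells. We do not know whether a constant loss can be achieved in polynomial time.
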